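# FINDING THE NEAREST POINT IN A POLYTOPE WITH LINEARLY MANY ORACLE CALLS AND LITTLE STORAGE

Claude

*Autonomous unpublished manuscript*

A deterministic algorithm is given which finds exactly the point of least Euclidean norm in the convex hull of at most $m$ points of $n$-space, where $m$ is known and the points can be reached only by minimizing linear functions over them. For any $0<\eta\le1$ it needs at most $(1+\eta)m+1$ such minimizations, and it stores a number of vectors polynomial in $n$, $\log m$ and $1/\eta$. Neither bound depends on the coordinates. Its other arithmetic is nearly linear in $m$ for fixed $n$, but exponential in $n$. For $n\ge2$ no deterministic method can guarantee fewer than $m-2$ minimizations. Wolfe's algorithm is shown to need $\Theta(m^n)$ of them in the worst case, for every fixed $n\ge3$.

## 1. Introduction

Let $P$ be a set of at most $m$ points $P_j$ of $\mathbb R^n$, and let $\operatorname{Nr}P$ be the point of least norm in its convex hull. We wish to find $\operatorname{Nr}P$ when $P$ is available only through an *oracle* which, given $y$, returns a point achieving

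$$\operatorname{Min}_j\ y^{\mathrm T}P_j. \tag{1.1}$$

Throughout, arithmetic is exact and $m,n\ge2$.

Wolfe's algorithm [21] suits this setting. Once started, it calls the oracle once in each major cycle and holds at most $n+1$ points. Wolfe proved that it terminates because no *corral*, an affinely independent set whose nearest point has positive weights, can recur. The resulting bound is a count of subsets of $P$. Keeping every point ever returned, as in the fully corrective method [14], ends the work in about $m$ calls, but may mean storing all of $P$.

Our main result is that few calls and small storage can be had together (Theorems 3.1 and 4.1). We also determine the order of the worst case of Wolfe's algorithm (Theorem 6.1), which shows that a different algorithm is needed.

| Method | Oracle calls, worst case | Vectors stored |
|---|---|---|
| Wolfe's | $\Theta(m^n)$ for fixed $n\ge3$ (proved here) | $O(n)$ |
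| Fully corrective | at most $m+1$ | up to order $m$ |
| Present method, $m$ known | at most $(1+\eta)m+1$ | $\operatorname{poly}(n,\log m,1/\eta)$ |
| Any deterministic method | at least $m-2$ | unrestricted |

The new method spends $m\,(n\eta^{-1}\log m)^{O(n)}$ operations outside the oracle, and its storage polynomial has high degree. We make no claim that it is practical.

The closest earlier work on Wolfe's algorithm is that of De Loera, Haddock and Rademacher [9], who found exponential examples for another selection rule, and of Disser and Mosis [10], who found them for the original rule. In those examples the dimension is proportional to $m$. Our lower bound $\lfloor m/3n\rfloor^n$ does not improve theirs in that range; its contribution is the correct exponent in every dimension from three on.

The convergence rates of [4, 15] depend on numerical properties of the data. So do the bounds of the exact oracle methods [7, 13], while those of the memory-constrained cutting-plane methods [3] depend on the accuracy sought. The bounds of Clarkson [6] and Gärtner [11], of the streaming method [1], and of strongly polynomial linear programming (see [18], which improves an algorithm due to OpenAI) are free of such parameters, but these methods read the list of data. We know of no earlier method that uses only (1.1), stores $\operatorname{poly}(n,\log m)$ vectors, and makes a number of calls polynomial in $m$ and $n$ alone.

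Section 2 collects the tools. Section 3 states the algorithm and counts its calls, and Section 4 accounts for its storage and arithmetic. Sections 5 and 6 prove the two lower bounds. Section 7 records some extensions.

Several ingredients are borrowed. The sampling lemma uses the merge-and-halve technique of Chazelle and Matoušek [5], put in streaming form in [2]. The reweighting lemma is Clarkson's [6], with weights recomputed as in [1]. We apply it to the generators of a cone, in the spirit of Dantzig–Wolfe decomposition [8]. That few constraints cut the hull of a few points satisfying a sample is the familiar idea behind geometric cuttings. In Section 6, enforcing priorities by scaling goes back to Klee and Minty [16], long random pivot sequences with a fixed number of rows were studied by Milatz [19], and making Wolfe's algorithm imitate the simplex method by flattening is due to Disser and Mosis [10].

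## 2. Preliminaries

Put $d=n+1$ and $b=(0,\dots,0,1)\in\mathbb R^d$. For $H\subseteq\mathbb R^d$ let $\operatorname{cone}H$ be the convex cone it generates, and let

$$H^\circ=\{u: v^{\mathrm T}u\le0\text{ for all }v\in H\}.$$

We say that $v$ *cuts* $u$ if $v^{\mathrm T}u>0$. For a polyhedral cone $K$, let $\Pi(K)$ be its nearest point to $b$.

**Lemma 2.1 (Projection).**

(i) *$u=\Pi(K)$ if and only if $u\in K$, $b-u\in K^\circ$ and $(b-u)^{\mathrm T}u=0$.*

(ii) *If $u=\Pi(K)$ and $|b-u'|<|b-u|$, then $(b-u)^{\mathrm T}u'>0$.*

(iii) *If $u=\Pi(H^\circ)$ with $H$ finite, then $b-u$ is a positive combination of a linearly independent set $H_0\subseteq H$, and $u=\Pi(H_1^\circ)$ whenever $H_0\subseteq H_1\subseteq H$.*

*Proof.* Part (i) is the usual optimality condition. Part (ii) follows from $|b-u'|^2=|b-u|^2-2(b-u)^{\mathrm T}u'+|u'-u|^2$. Part (iii) follows from (i), the identity $H^{\circ\circ}=\operatorname{cone}H$, and Carathéodory's theorem. ∎

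We use a standard reduction to cones [17, Chapter 23]. Let $A$ be the set of vectors $A_j=(P_j,1)$, and let $F=A^\circ$. One oracle call either shows that a given $u$ belongs to $F$ or produces an $A_j$ that cuts it.

Suppose $u=\Pi(F)$ and $b-u=\sum\lambda_jA_j$ as in (iii). By (i), this sum is the nearest point to $b$ in $\operatorname{cone}A$. The squared distance from $b$ to $t(X,1)$ is $t^2|X|^2+(1-t)^2$, whose minimum over $t\ge0$ is $|X|^2/(1+|X|^2)<1$. Hence $\lambda\ne0$ and

$$\operatorname{Nr}P=\sum\lambda_jP_j\Big/\sum\lambda_j. \tag{2.1}$$

The points occurring in (2.1) form a corral.

For a finite set $H$, let $G(H)$ be the following list. From each $d-1$ independent vectors among $H$ and the unit vectors, form the vector of cofactors orthogonal to them, and list whichever of it and its negative lie in $H^\circ$. This includes every extreme ray of the intersection of $H^\circ$ with an orthant, so

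$$\operatorname{cone}G(H)=H^\circ,\qquad |G(H)|\le2(|H|+d)^d. \tag{2.2}$$

The list can be run through without being stored.

**Lemma 2.2 (Sampling).** *Let $h\ge2$ be an integer and $0<\varepsilon\le\frac12$. A sequence of fewer than $2^h$ vectors of $\mathbb R^d$ can be read once, deterministically, while maintaining a "sample" $R$ of at most*

$$\sigma(h,\varepsilon)=O\big(dh^3\varepsilon^{-1}\log(dh/\varepsilon)\big)$$

*of its terms, so that after $t$ terms every $u\in R^\circ$ is cut by at most $\varepsilon t$ of them. This takes storage for $O(\sigma)$ vectors and $\sigma^{O(d)}$ operations per term.*

*Proof.* Let $s$ be the least positive integer with $\varepsilon s\ge2h^2d\ln(2s+1)$. Put $M=(2s+1)^d$, $\lambda=1/(2h)$ and $\sigma=2sh$.

We first show how to halve a list of $2s$ vectors. Each $u$ determines the set $I$ of positions whose vectors cut it, and by Sauer's lemma [20] there are at most $M$ such sets. Pair the vectors; one of each pair is to be kept. For pair $i$ let $x_i^I$ be the indicator that the discarded member is in $I$, minus the indicator that the kept member is. Reversing the choice changes the sign of every $x_i^I$. We can therefore choose for $k=1,\dots,s$ in turn so that

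$$\sum_I\prod_{i\le k}(1+\lambda x_i^I)$$

never increases. Each final product is then at most $M$.

Suppose $I$ has $a$ members, of which $a'$ are kept. Then $\sum x_i^I=a-2a'$ and $\sum(x_i^I)^2\le a$. Since $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le\frac12$, we obtain

$$2a'\ge(1-\lambda)a-2h\ln M. \tag{2.3}$$

Now keep bins $0,\dots,h-1$. Each term enters bin $0$. A bin that reaches $2s$ vectors is halved and emptied, the survivors entering the next bin. Let $R$ be the union of the bins. At most $t/2^i$ vectors have entered bin $i$, so it has been halved at most $t/(2^{i+1}s)$ times, and nothing reaches bin $h$.

Fix $u\in R^\circ$, and let $W_i$ be $2^i$ times the number of vectors cutting $u$ that have entered bin $i$. None of them is still there, so (2.3) gives

$$W_{i+1}\ge(1-\lambda)W_i-th(\ln M)/s.$$

As $W_h=0$ and $(1-\lambda)^h\ge\frac12$, we get $W_0\le2th^2(\ln M)/s\le\varepsilon t$.

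Finally, the sets $I$ can be enumerated by depth-first search on the positions. Each partial pattern is a system of inequalities $v^{\mathrm T}u\ge1$ or $v^{\mathrm T}u\le0$. Its solvability is decided by trying all subsystems of at most $d$ of them as equations. This gives the stated storage and work. ∎

Let $G$ be a nonempty list of at most $g$ vectors, $g\ge2$, each initially of weight one. A *round* on $G$ has three parts.

(a) Feed $G$ to Lemma 2.2, each vector repeated according to its weight, with $h=\lfloor4\log_2g\rfloor+1$ and $\varepsilon=1/(2d)$. Call the sample $V$.

(b) Obtain, in any way, a vector $q\in V^\circ$.

(c) Double the weight of each member of $G$ that cuts $q$.

**Lemma 2.3 (Reweighting).** *Suppose that $k$ rounds have produced $q_1,\dots,q_k$, and that some $u\in\operatorname{cone}G$ has $q_i^{\mathrm T}u>0$ for all $i\le k$. Then $k\le6d\ln g$, and the total weight is at most $g^4$, so that another round can be performed.*

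*Proof.* Each round multiplies the total weight by at most $1+1/(2d)$. Write $u$ as a positive combination of at most $d$ members of $G$. In every round one of these has its weight doubled. Thus $2^{k/d}\le g\,e^{k/(2d)}$, which gives both assertions. ∎

## 3. The algorithm: geometry

The vectors $A_j$ returned by the oracle as cuts form a sequence, the *record*, which we do not store. Our task is to keep repetitions in it rare.

If $R$ is a sample of part of the record, then any one vector of $R^\circ$ is cut by few terms of that part. Different queries may be cut by different terms, however, so it is not enough to keep the queries in $R^\circ$. We confine them for long stretches to a cone spanned by a few vectors of $R^\circ$. A term that cuts any point of such a cone cuts one of its generators. Reweighting ensures that few cones are needed, and we do this on every time scale at once.

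Fix $0<\eta\le1$ and put $L=\lceil\log_2m\rceil+2$. For an integer $r\ge2$ define

$$g=2(r+d)^d,\qquad \rho=\lfloor6d\ln g\rfloor+1,\qquad N=\sigma\big(\lfloor4\log_2g\rfloor+1,\ 1/(2d)\big),$$

$$\beta=\lceil8\rho/\eta\rceil,\qquad \varepsilon=\frac{\eta}{8L\rho N\beta}. \tag{3.1}$$

The number $\sigma(L,\varepsilon)$ grows only like a power of $\log r$. We take the least $r$ for which $\sigma(L,\varepsilon)\le r$.

For each $\ell\ge0$, divide the positions $1,2,\dots$ of the record into consecutive *$\ell$-blocks* of length $\beta^\ell$. The *current* block is the one containing the first unfilled position. We maintain the following sets.

- $R_0$ consists of all terms in the current $1$-block.
- For $1\le\ell\le L$, $R_\ell$ is a sample, with parameters $L,\varepsilon$, of the completed $\ell$-blocks in the current $(\ell+1)$-block. It is empty exactly when there are none.

To obtain $R_\ell$, run Lemma 2.2 on the current $(\ell+1)$-block and copy its sample whenever an $\ell$-block is completed. Thus $R_\ell$ changes only when the length of the record becomes a multiple of $\beta^\ell$.

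Say that $S\subseteq A$ *settles* a polyhedral cone $Q$ if $\Pi(Q\cap S^\circ)\in F$. By Lemma 2.1(iii), $S$ can be *reduced* to at most $d$ members without changing that projection. The following procedure, $\mathrm{Solve}(\ell,Q)$, returns a reduced set that settles $Q$. We call $\ell$ its level. The algorithm consists of running $\mathrm{Solve}(L,\mathbb R^d)$ and applying (2.1).

**Step 0** (used only when $\ell=0$). Submit $u=\Pi(Q\cap R_0^\circ)$ to the oracle. If $u\in F$, return $R_0$, reduced. Otherwise append the cut to the record and update the samples. Let $\beta^i$ be the largest power of $\beta$ dividing the new length of the record. Abandon the pending procedures of levels below $i$, and restart that of level $i$ with its original argument.

**Step 1** (entry when $\ell\ge1$). If $R_\ell$ is empty, return $\mathrm{Solve}(\ell-1,Q)$. Otherwise give weight one to each member of $G=G(R_\ell)$, and set $k=1$.

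**Step 2.** Begin a round on $G$, obtaining a sample $V_k$. Set

$$D_k=\operatorname{cone}V_k,\qquad S_k=\mathrm{Solve}(\ell-1,\,Q\cap D_k),\qquad u_k=\Pi(Q\cap D_k\cap S_k^\circ).$$

**Step 3.** Let $S=R_\ell\cup S_1\cup\dots\cup S_k$. If $\Pi(Q\cap S^\circ)$ is one of $u_1,\dots,u_k$, return $S$, reduced.

**Step 4.** Write $b-u_k=q_k+p_k$ with $q_k\in D_k^\circ$ and $p_k\in(Q\cap S_k^\circ)^\circ$. Finish the round with $q_k$, increase $k$ by one, and go to Step 2.

The decomposition in Step 4 exists because the polar of an intersection of polyhedral cones is the sum of their polars.

**Theorem 3.1 (Termination).** *For every set $P$ of at most $m$ points, and however ties in (1.1) are resolved, the algorithm finds $\operatorname{Nr}P$ and a corral holding it after at most $(1+\eta)m+1$ oracle calls.*

*Proof.* By induction on the level, every $u_k$ lies in $F$ and every returned set settles its cone. If $S$ settles $\mathbb R^d$, then $\Pi(S^\circ)=\Pi(F)$, since $F\subseteq S^\circ$. So the answer is correct if the algorithm stops.

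Consider any moment at which the record has length $T\le2m$. Since $2m<2^L$, all samples have been valid so far.

*Rounds in one start.* Suppose that Step 3 does not return in round $k$, and let $u=\Pi(Q\cap S^\circ)$. For each $i\le k$ we have $u_i\in Q\cap F\subseteq Q\cap S^\circ$ and $u_i\ne u$, so $|b-u|<|b-u_i|$. Lemma 2.1(ii) gives $(q_i+p_i)^{\mathrm T}u>0$. Since $u\in Q\cap S_i^\circ$, we have $p_i^{\mathrm T}u\le0$, and hence $q_i^{\mathrm T}u>0$. Also $u\in R_\ell^\circ=\operatorname{cone}G$. By Lemma 2.3, $k<\rho$. Thus each start or restart of a procedure invokes the next level at most $\rho$ times.

*Rounds in all.* Let $c_\ell$ be the number of times level $\ell$ has invoked level $\ell-1$. If $\beta^\ell>T$, the samples at levels $\ell$ and above have always been empty, and $c_\ell\le1$. Otherwise level $\ell$ has been started $c_{\ell+1}$ times and restarted at most $T/\beta^\ell$ times, so $c_\ell\le\rho(c_{\ell+1}+T/\beta^\ell)$. Since $\beta\ge2\rho$, downward induction gives

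$$c_\ell\le2\rho T/\beta^\ell\qquad\text{whenever }\ell\ge1,\ \beta^\ell\le T. \tag{3.2}$$

*Repetitions.* Suppose the term in position $t$ has occurred before, most recently in position $t'$. The map $t\mapsto t'$ is one-to-one. Let $\ell$ be the largest integer for which $t'$ and $t$ lie in different $\ell$-blocks, and let $u$ be the query that produced term $t$. We cannot have $\ell=0$, because $u\in R_0^\circ$.

When $u$ was submitted, therefore, $t'$ was among the positions sampled by $R_\ell$. Moreover $u$ lay in the cone $D_k$ of the round then in progress at level $\ell$. That procedure had been started or restarted since $R_\ell$ last changed, so $V_k\subseteq R_\ell^\circ$. Term $t'$ cuts $u$, and hence cuts one of the at most $N$ members of $V_k$. By Lemma 2.2, at most $N\varepsilon\beta^{\ell+1}$ of the sampled positions do so.

Summing over all rounds at all levels, and using (3.1) and (3.2), the number of repetitions is at most

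$$\sum_{\ell\ge1,\ \beta^\ell\le T}c_\ell\,N\varepsilon\beta^{\ell+1}\le2L\rho N\beta\varepsilon\,T=\eta T/4 .$$

There are at most $m$ first occurrences, so $T\le m/(1-\eta/4)<2m$. The record therefore never reaches length $2m$, and these estimates hold throughout. They bound the number of steps, so the algorithm stops.

An oracle call that does not lengthen the record ends a procedure of level $0$. There are at most $c_1\le1+\eta T/4$ such calls. The total number of calls is thus at most

$$1+\frac{1+\eta/4}{1-\eta/4}\,m\le1+(1+\eta)m.\qquad∎$$

## 4. The algorithm: algebra

It remains to carry out the steps in small storage. Below, $\tilde O$ suppresses a fixed power of $\log(dL/\eta)$.

**Theorem 4.1 (Storage and work).** *The algorithm can be executed with storage for $\tilde O(n^{10}\eta^{-2}\log^5m)$ vectors of $\mathbb R^{n+1}$, using $m\,(n\eta^{-1}\log_2m)^{O(n)}$ arithmetic operations and comparisons outside the oracle.*

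*Proof.* Up to powers of $\log(rdL/\eta)$, the quantities $\rho$, $N$, $\beta$, $1/\varepsilon$ and $\sigma(L,\varepsilon)$ are respectively of order at most

$$d^2,\qquad d^5,\qquad d^2/\eta,\qquad Ld^9/\eta^2,\qquad d^{10}L^4/\eta^2.$$

Hence $r=\tilde O(d^{10}L^4\eta^{-2})$. Each of $d,L,\rho,N,\beta$ is at most $r$.

Weights are not stored. The weight of $v$ is $2^a$, where $a$ is the number of the $q_i$ that it cuts, and it is recomputed when $v$ is generated. A level therefore holds only its sampler, the set $R_\ell$, the current $V_k$, and the $S_i,u_i,q_i$ of at most $\rho$ rounds. Summing over the levels gives the stated storage. The total weight is at most $g^4$, so forming $V_k$ takes $r^{O(d)}$ operations.

Every cone on which we project is the intersection of some $S^\circ$ with at most $L$ cones of the form $\operatorname{cone}V$, where $S$ and the sets $V$ are in storage. By (2.2) it equals $H^\circ$, where $H$ is the concatenation of $S$ and the lists $G(V)$. The list $H$ has length $r^{O(d)}$ and can be regenerated at will.

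To find $u=\Pi(H^\circ)$ when $H$ is not empty, perform rounds on $H$. For each sample $V'$ take $q=\Pi(V'^\circ)$, found by trying all independent subsets of $V'$ as in Lemma 2.1(iii). Stop if $q\in H^\circ$, for then $q=u$. Otherwise $|b-q|<|b-u|$, so $q^{\mathrm T}(b-u)>0$ by Lemma 2.1(ii). Since $b-u\in\operatorname{cone}H$, Lemma 2.3 limits the number of rounds to $O(d^2\log r)$. This takes $r^{O(d)}$ operations and storage for $\tilde O(d^5)$ vectors.

The last round expresses $b-u$ by at most $d$ members of $H$. Those coming from $S$ form the reduced set, and the terms coming from $G(V_k)$ sum to the $q_k$ of Step 4.

By (3.2) there are $O(L\rho m)$ steps in all, each costing $r^{O(d)}$ operations. ∎

*Note.* The numbers do not grow with the depth of the recursion. Each vector is a member of $A$, of some $G(R_\ell)$, or of some $G(V)$, or is obtained from these by one linear system of order at most $d$. For integer data, its length in bits is therefore at most a polynomial in $n$ times that of the longest $P_j$.

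## 5. How many calls are necessary

**Theorem 5.1 (Necessity).** *Let $m\ge3$. A deterministic algorithm that finds $\operatorname{Nr}P$ through (1.1), for all sets of at most $m$ points and all resolutions of ties, makes at least $m-2$ calls in some case, whatever its storage.*

*Proof.* We work in a plane through the origin, projecting all queries onto it. We maintain a set $I$, consistent with the answers given, with these properties:

- $X=\operatorname{Nr}I$ is nonzero and interior to a segment $aa'$ with $a,a'\in I$;
- the other points of $I$ lie strictly beyond the line $aa'$;
- no query so far is a positive multiple of $X$.

Initially $I=\{a,a'\}$.

Take a point of the segment strictly between $a$ and $X$, and displace it slightly in the direction $-X$ to a point $p$. All earlier answers remain valid for $I\cup\{p\}$. Indeed, a query not parallel to $X$ takes a smaller value at $a$ or at $a'$ than at $p$, and a nonpositive multiple of $X$ takes a value at $p$ no smaller than at $a$. The new nearest point is interior to $pa'$, with the other points strictly beyond that line. Its direction is close to, but different from, that of $X$.

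If a query is a positive multiple of $X$, adjoin such a $p$ and return it. Otherwise answer from $I$. The three properties persist. After at most $m-3$ calls we have $|I|\le m-1$, and both $I$ and a further set $I\cup\{p\}$ are consistent with the answers. Their nearest points differ, so the algorithm cannot yet stop. ∎

## 6. The worst case of Wolfe's algorithm

We recall the algorithm of [21], with its tolerances set to zero. It starts at a point of $P$ of least norm. At a corral with nearest point $X$, it chooses $P_J$ minimizing $X^{\mathrm T}P_j$ and stops unless $X^{\mathrm T}P_J<|X|^2$. Otherwise a major cycle adjoins $P_J$ and moves $X$ toward the nearest point of the affine hull. If the boundary of the simplex is met, a point of zero weight is deleted and the motion is repeated, until a corral is reached.

**Theorem 6.1 (Worst case).** *Let $n\ge3$ and $m\ge3n$. The largest number of major cycles of Wolfe's algorithm on a set of at most $m$ points of $\mathbb R^n$ lies between $\lfloor m/3n\rfloor^n$ and $(em/n)^n$.*

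The upper bound is Wolfe's count. The major cycles start at distinct corrals with $X\ne0$, and these have at most $n$ points. For the lower bound we build a linear program that takes $k^{n-1}$ pivots, force it to be solved $k$ times without adding a dimension, and then convert it to a point set.

Put $\nu=n-1\ge2$. A *system* asks to minimize $z$ over $(y,z)\in\mathbb R^\nu\times\mathbb R$, subject to an ordered list of *hard* constraints $h(y)\le0$ and a set of *soft* constraints $f(y)\le z$. All the functions are affine. The gradients of the hard functions will lie in an open halfspace, so the set $\Phi$ which they define has interior points.

A *basis* is a set of $\nu+1$ constraints whose gradients positively span $\mathbb R^\nu$. It necessarily includes a soft one. Its *vertex* $(y,z)$, at which its members are tight, is the unique minimizer of $z$ subject to them.

Call a system *generic* if its coefficients are algebraically independent. Then any $\nu$ gradients are independent. At a vertex no nonbasic constraint is tight, and no two nonbasic soft functions are equal. A basis together with one further constraint contains exactly two bases, since the nonnegative dependencies of their gradients form a two-dimensional pointed cone.

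A *pivot* adjoins the first violated hard constraint or, if there is none, the most violated soft one, and passes to the other basis. This increases $z$. The resulting *run* ends at the unique optimum.

**Lemma 6.2 (Counting).** *For each $k\ge1$ there are a generic list of $\nu(2k+1)$ hard constraints and a nonempty open cone $U$ with the following properties. The first $\nu$ constraints form a set $\Gamma$ with a single common zero $v\notin\Phi$. In any generic system with these hard constraints, if a soft function $c$ has its gradient in $U$, then $\Gamma\cup\{c\}$ is a basis and the run from it has at least $k^\nu$ pivots.*

*Proof.* Put $y_0=0$. For $1\le l\le\nu$ and $1\le i\le2k$ take the constraints

$$(l,0):\ y_l\ge0,\qquad\qquad (l,i):\ y_l\ge5^i\big(1-\tfrac12\,5^{\,i-2k}\,y_{l-1}\big). \tag{6.1}$$

The constraints $(1,0),\dots,(\nu,0)$ come first, in that order, and form $\Gamma$. The others follow by decreasing $l$, and for equal $l$ by increasing $i$.

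A tuple $(i_1,\dots,i_\nu)$ selects one constraint for each $l$. Back substitution shows that these form a basis with any $c$ whose gradient is near the direction $(1,\delta,\dots,\delta^{\nu-1})$, where $\delta=5^{-2k}$.

Suppose that $5^j/2\le y_{l-1}\le5^j$, or that $j=0$ and $y_{l-1}=0$. For $i\ge1$, the right side of $(l,i)$ then lies in $[5^i/2,5^i]$ if $i+j\le2k$, and is negative otherwise.

Put $i_0=0$, and call a tuple *regular* if $i_{l-1}+i_l\le2k$ for all $l$. By induction on $l$, its vertex has $y_l=0$ if $i_l=0$, and $5^{i_l}/2\le y_l\le5^{i_l}$ otherwise. The violated constraints are exactly the $(l,i)$ with $i_l<i\le2k-i_{l-1}$, and the other nonbasic ones hold strictly.

The pivot therefore raises $i_l$ by one, for the largest $l$ with $i_{l-1}+i_l<2k$. If $l=\nu$, the new tuple is regular. If $l<\nu$, we now have $i_l+i_{l+1}=2k+1$ and $y_{l+1}<0$. The next pivot then sets $i_{l+1}=0$ and restores regularity.

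Starting from the zero tuple, $i_1$ is raised $k$ times to a value at most $k$. Whenever $i_l$, $l<\nu$, is raised to a value at most $k$, the entry $i_{l+1}$ is reset and climbs to $2k-i_l\ge k$ before any of $i_1,\dots,i_l$ changes. Thus $i_\nu$ is raised at least $k^\nu$ times.

The point $v=0$ violates $(1,1)$. All these facts rest on finitely many strict inequalities, so they survive a small generic perturbation. ∎

**Lemma 6.3 (Repetition).** *For each $j\ge1$ there is a generic system with these hard constraints and $1+(j-1)n$ soft ones, including some $c_0$ with gradient in $U$, whose run from $\Gamma\cup\{c_0\}$ has at least $jk^\nu$ pivots.*

*Proof.* We use induction on $j$, with the additional assertion

$(*)$ no vertex of the run before the last has the optimal value of $y$.

For $j=1$ take $c_0$ alone. Then $(*)$ holds because any vertex with $y\in\Phi$ is final.

Suppose the system for $j$ is given, and call its constraints *old*. Let $\bar f$ be the maximum of its soft functions and $(y^*,z^*)$ its optimum. Let $Y$ be the set of $y\in\Phi$ occurring at earlier vertices. By $(*)$ there is a rational $\zeta$ with

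$$z^*<\zeta<\bar f(y)\qquad\text{for all }y\in Y.$$

We shall add $\nu$ functions forming a thin needle that points back to $v$, and one more that sends the run along it.

*The needle.* Let $E$ range over the functions $h$ and $f-\zeta$ belonging to the old constraints. The set $W=\{y:E(y)\le1\text{ for all }E\}$ is compact, since the old constraints include a basis.

Choose $y^0$ with all $E(y^0)<0$ and off the line through $v$ and $y^*$; here we use $\nu\ge2$. Put $a=y^0-v$, and let $\Lambda$ be the line through $v$ and $y^0$. Choose $\omega>0$, less than the distance from $y^*$ to $\Lambda$, so small that

$$|y-y^0-ta|\le\omega\ \text{ and }\ E(y)\ge-\omega\quad\Longrightarrow\quad t\,a^{\mathrm T}\nabla E>0. \tag{6.2}$$

This is possible because for small $\omega$ the hypotheses force $E(y^0+ta)>E(y^0)$.

Take generic affine functions $s_1,\dots,s_\nu$ which are negative at $v$, decrease in the direction $a$, and satisfy $\operatorname{Max}_is_i>1$ at all points of $W$ at distance at least $\omega$ from $\Lambda$. To construct them, let $x_1,\dots,x_\nu$ be affine functions with sum zero and common zero set $\Lambda$. Then perturb the functions $Kx_i(y)-a^{\mathrm T}(y-v)-1$, with $K$ large.

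Adjoin the soft functions $\zeta+\mu s_i$, which we call *sides*. Here $\mu>0$ is rational and so small that $\mu|s_i|\le\omega$ on $W$ and the sides are below $\bar f$ on $Y$.

The run of this intermediate system follows the old run to $(y^*,z^*)$, where some side exceeds $\zeta+\mu$ and a side enters. Afterwards $z>z^*$, so every later basis contains a side. The run ends at a value $z'<\zeta$, because $y^0\in\Phi$ and all soft functions are below $\zeta$ at $y^0$.

*The last function.* Adjoin a generic soft function $c=\zeta+\mu'\varphi$, with $\nabla\varphi\in U$. Take $\mu'>0$ so small that:

1. $c<\bar f$ on $Y$, and $z'<c<\zeta+\operatorname{Min}\{\mu,1\}$ at every vertex of the intermediate run;
2. for each basis of that run, $c>z'$ on the compact set of $y$ satisfying that basis with $z=z'$;
3. $c(v)>f(v)$ for every other soft function $f$ with $f(v)<\zeta$.

By condition 1, the new run follows the intermediate run past $(y^*,z^*)$, and $c$ enters at its last vertex at the latest. Let $c$ enter at the basis $B$, with vertex $(\hat y,\hat z)$.

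Then $\hat y\in\Phi$, and $c$ is the largest soft function there. By condition 1, $\hat y\in W$ and all $s_i(\hat y)<1$, so $\hat y$ is within $\omega$ of some point $y^0+ta$. Since $B$ contains a side, $\hat z\ge\zeta-\omega$. Every old member of $B$ therefore has $E(\hat y)\ge-\omega$. By (6.2), these members either all increase or all decrease in the direction $a$.

The sides decrease in that direction, and the gradients of $B$ positively span. So the old members all increase, and for them $E(v)<E(y^0)<0$. With condition 3, this gives

$$(v,c(v))\text{ satisfies every member of }B\text{ strictly.} \tag{6.3}$$

*The return to $v$.* By condition 2, $z>z'$ once $c$ has entered, so $c$ belongs to all later bases. As long as a member of $\Gamma$ is violated, a member of $\Gamma$ enters. During that time the bases lie in $B\cup\Gamma\cup\{c\}$, and (6.3) gives $c(y)=z\le c(v)$.

Now $v$ is the unique minimizer of $c$ subject to $\Gamma$. Hence the first of these vertices to satisfy $\Gamma$ has $y=v$, and by (6.3) its basis is $\Gamma\cup\{c\}$. Lemma 6.2 supplies $k^\nu$ further pivots.

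It remains to verify $(*)$. At the new optimum, $c$ is a largest soft function. At every earlier vertex with $y\in\Phi$, except the one where $c$ enters, the entering function exceeds $c$. At $\hat y$, the function $c$ is the only largest one, $c(v)<c(\hat y)$, and the tight hard constraints hold strictly at $v$ by (6.3). A short move from $\hat y$ toward $v$ thus stays in $\Phi$ and lowers the maximum. So $\hat y$ is not optimal either. ∎

*Proof of Theorem 6.1.* Take $j=k=\lfloor m/3n\rfloor$ in Lemma 6.3. The system has $k(3n-2)\le m$ constraints, and its run from $B_0=\Gamma\cup\{c_0\}$ has at least $k^n$ pivots.

No other gradient is parallel to $\nabla c_0$. A linear change of variables that contracts gradients in this direction therefore makes $\nabla c_0$ the unique shortest soft gradient. It does not affect the run.

Let there be $H$ hard functions, and replace the $i$th by the soft function $M^{H+1-i}h_i$. The bases are unchanged, and as $M\to\infty$ their vertices tend to the former ones. At each vertex of the run, the function coming from the first violated hard constraint dominates all others. Those coming from strictly satisfied hard constraints tend to $-\infty$. For large $M$ the run is thus unchanged.

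Write the functions, now all soft, as $f_i(y)=p_i^{\mathrm T}y+\gamma_i$, and set

$$P_i=(p_i,\ 1-\theta\gamma_i),\qquad\text{so that}\qquad(-\theta y,1)^{\mathrm T}P_i=1-\theta f_i(y). \tag{6.4}$$

We take $M$ large and then $\theta>0$ small, and identify constraints with their points.

*Wolfe's algorithm reaches $B_0$.* It starts at $c_0$, the point of least norm. Suppose it is at a corral $S\subsetneq B_0$. Then $c_0\in S$, since the norm of $X$ never increases and the hull of $\Gamma$ recedes to infinity with $M$.

As $\theta\to0$, $X$ tends to $(x,1)$, where $x$ is the point of least norm in the affine hull of the $p_i$, $i\in S$. As $M\to\infty$, $x$ tends to the component $\bar x\ne0$ of $\nabla c_0$ orthogonal to the gradients of $S\cap\Gamma$. Since $\bar x^{\mathrm T}\nabla c_0>0$ and $B_0$ is a basis, some $h\in\Gamma$ has $\bar x^{\mathrm T}\nabla h<0$.

The members of $\Gamma$ carry the highest powers of $M$, so the algorithm does not stop, and adjoins one of them. As no corral recurs, it arrives at $B_0$.

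*Each pivot is then one major cycle.* Let $B$ be a basis with vertex $(y,z)$. By (6.4), its points span a hyperplane whose nearest point $X_B$ to the origin is a positive multiple of $(-\theta y,1)$. As $\theta\to0$, the weights of $X_B$ tend to the positive weights of $0$ in the gradients of $B$. So $B$ is a corral. By (6.4) again, the algorithm adjoins the point $P_J$ for which $f_J(y)$ is largest, provided that this value exceeds $z$.

The $n+1$ points now span $\mathbb R^n$ affinely. Hence $X$ moves from $X_B$ toward the origin, through the interior of their simplex, to a boundary point $Z$. The first $\nu$ coordinates of $Z$ tend to zero with $\theta$.

Among the proper faces of the simplex, only $B$ and the next basis $B'$ have projections on these coordinates that contain $0$. For small $\theta$, therefore, $Z$ is in the relative interior of the facet $B'$. The remaining point is deleted, and the cycle ends at $X_{B'}$. There are thus at least $k^n$ major cycles. ∎

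## 7. Variants and extensions

The proof of Theorem 3.1 uses only that the oracle returns some vector of $A$ cutting the query whenever one exists. It also makes no use of the special form of $A$ and $b$ before (2.1) is applied. Theorems 3.1 and 4.1 therefore hold for the projection of any point on a cone defined by at most $m$ inequalities, given an oracle that returns an arbitrary violated one.

The method of Gilbert, Johnson and Keerthi [12] replaces Wolfe's inner motion by exact minimization over the current simplex. In our examples the constraint dropped in a pivot is satisfied at the new vertex, so $X_{B'}$ is the nearest point of the whole simplex. The argument for reaching $B_0$ also applies unchanged. Started from the same point and run to exact termination, that method too takes $\Omega(m^n)$ iterations for fixed $n\ge3$, and in particular $\Omega(m^3)$ in ordinary space.

The exponential factor in Theorem 4.1 comes from enumerating generators and sign patterns. We do not know whether our bounds on calls and storage can be achieved with arithmetic polynomial in both $m$ and $n$.
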